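# HOW SAMPLING CONCEALS A PROCESS

Claude

*Autonomous unpublished manuscript*

A stationary process is observed with a small proportion of its letters erased. The erasures are independent of the process and spare arbitrarily long intervals, so the observations still determine its law. We show that every ergodic system of finite positive entropy has a finite generator which, under a suitable erasure process of this kind, becomes isomorphic to the product of its Pinsker factor with a Bernoulli shift. In particular, such a system is K if and only if one of its generators can be turned into a B-process in this way. The proof rests on an exact form of the zero–one law: every K-system of finite entropy has a finite generator in which each finite block is independent of everything sufficiently far from it. The erasure process depends on the system and cannot always be taken memoryless. Memoryless noise does conceal some non-Bernoulli processes, at nearly the largest $\bar d$-distance that its strength allows.

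*Key words and phrases.* Stationary process, K-automorphism, Bernoulli shift, Pinsker factor, $\bar d$-distance, finite dependence, noise.

## 1. Statements of results.

**1.1. *Introduction.*** Ornstein and Weiss [15] gave a scheme that reconstructs any B-process, in the $\bar d$-metric, from one sample path. They also showed that its guesses keep oscillating when the source is not Bernoulli. Convergence of the scheme is therefore the empirical mark of the Bernoulli property. Since real observations are imperfect, they went on to study a B-process seen through noise.

We ask the opposite question. Suppose that the imperfect observations form a B-process. What does this say about the source? For it to say anything, the observations should at least determine the law of the source, and we shall insist on this.

For observations with erasures we give a complete answer at the level of isomorphism types. The source must be a K-system, and every K-system of finite entropy can occur, even when almost nothing is erased. For a general system, the Pinsker factor always survives, and everything above it can be made to look Bernoulli.

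**1.2. *Terminology.*** Processes are two-sided, stationary and, unless we say otherwise, finite-valued. We write $X[I]$ for the restriction of $X$ to $I\subset\mathbb Z$. A *system* is an ergodic automorphism of a Lebesgue space. Its *Pinsker factor* $\Pi(T)$ is its largest factor of zero entropy, and $T$ is *K* if this factor is trivial. A *B-process* is one that generates a Bernoulli shift, and $\mathscr B$ is the class of B-processes. The distance $\bar d(X,Y)$ is the infimum of $\Pr\{X_0\ne Y_0\}$ over stationary joinings. Logarithms are natural unless a base is shown.

A *sampling process* for $X$ is a $\{0,1\}$-valued process $\Sigma$ independent of $X$. The *sampled process* $X^\Sigma$ equals $X_t$ when $\Sigma_t=1$, and equals a new symbol $*$ otherwise. We call $\Sigma$ *faithful* if
$$\Pr\{\Sigma_0=\dots=\Sigma_{w-1}=1\}>0\qquad\text{for every }w.$$
In that case the law of $X^\Sigma$ determines the law of $X$.

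**1.3. *What survives sampling.***

THEOREM 1. *Let $T$ be a system with $0<h(T)<\log a$, where $a$ is an integer.*

(a) *If $X$ is any finite generator of $T$ and $\Sigma$ is a faithful sampling process which is K, then the Pinsker factor of $X^\Sigma$ is $\Pi(T)$.*

(b) *For every $\varepsilon>0$ there are a generator $X$ of $T$ with $a$ letters and a faithful sampling process $\Sigma\in\mathscr B$, with $\Pr\{\Sigma_0=0\}<\varepsilon$, such that $X^\Sigma$ is isomorphic to the direct product of $\Pi(T)$ and a Bernoulli shift.*

If $X^\Sigma$ is a B-process, then so is its factor $\Sigma$. Hence we have the following.

COROLLARY. *A system of finite positive entropy is K if and only if it has a finite generator $X$ and a faithful sampling process $\Sigma$ for which $X^\Sigma$ is a B-process. When this holds, the proportion of erased letters can be made arbitrarily small.*

Ornstein showed that a K-system need not be Bernoulli, and that a system need not split over its Pinsker factor [10, 11]. By Theorem 1, both failures can be removed by erasing a few letters of a suitable generator. The generator does have to be chosen. If $X^\Sigma\in\mathscr B$, then replacing $*$ by a fixed letter shows that $\bar d(X,\mathscr B)\le\Pr\{\Sigma_0=0\}$.

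**1.4. *An exact form of the zero–one law.*** In a K-process, a finite block is nearly independent of the remote past. Call a process $X$ *forgetful* if for every $w$ there is an $L=L(w)$ such that
$$X[0,w)\quad\text{and}\quad\bigl(X_t:\ t\notin[-L,w+L)\bigr)$$
are conditionally independent given the Pinsker factor of $X$.

THEOREM 2. *Every system with $0<h(T)<\log a$, where $a$ is an integer, has a forgetful generator with $a$ letters.*

Thus a system of finite entropy is K precisely when it has a finite generator in which every block is *exactly* independent of the remote past and remote future taken together. It is Bernoulli precisely when this can be done with a gap $L$ that does not depend on $w$.

**1.5. *Memoryless noise.*** The sampling process in Theorem 1(b) is a renewal process adapted to the system. The next two theorems concern noise without memory.

THEOREM 3. *Let $0<\varepsilon<1/2$ and $\delta>0$. There is a binary K-process $X$ with $\bar d(X,\mathscr B)\ge\varepsilon-\delta$ such that flipping its letters independently with probability $\varepsilon$ produces a B-process $Y$. Moreover, $Y$ is within $\delta$ of fair coin tossing in $\bar d$.*

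The bound is sharp, since $\bar d(X,Y)\le\varepsilon$. Here independent noise carries $X$ into $\mathscr B$ almost as cheaply as the best joining could.

THEOREM 4. *There is a K-system of finite entropy such that $X^\Sigma\notin\mathscr B$ for every finite generator $X$ and every i.i.d. sampling process with $\Pr\{\Sigma_0=1\}>0$.*

**1.6. *Earlier work.*** Theorem 1(a) is a variant of the principle that a signal of zero entropy can be filtered out of noise, due to Furstenberg [4]; see also [5]. The new part of Theorem 1 is (b).

The closest result to Theorem 2 that we know is a consequence of the weak Pinsker theorem recorded by Austin [1, Section 16]: every system of finite entropy has a generator whose two-sided tail is the Pinsker factor. That gives independence in the limit, whereas Theorem 2 gives it at a finite distance. Our proof of Theorem 1 needs this exactness. At the other extreme, every such system has a generator whose two-sided tail is everything [14].

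We iterate Austin's theorem, which produces a weak Pinsker filtration in the sense of [2]. The Bernoulli factors split off along the way cannot generate a non-Bernoulli system, and the main difficulty is to retain what they miss. Information is hidden by one-time pads and parity checks. Section 5 uses Shamir's polynomial secret sharing [16] and random codes of the kind introduced by Wyner [18]. It also uses the concentration property of B-processes (compare [8]), and long runs of blocks of one type, as in [15, Section 4].

**1.7. *Results that we use.*** A process is *finitely dependent* if, for some $d$, its restrictions to any two sets at distance greater than $d$ are independent.

(F1) *Bernoulli theory* [12, 13]. Bernoulli shifts of equal entropy are isomorphic, and their factors and countable products are Bernoulli. The class $\mathscr B$ is $\bar d$-closed and contains all finitely dependent processes. A stationary irreducible aperiodic Markov chain on a countable set is Bernoulli.

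(F2) *The relative factor theorem* [17]. Let $T$ be a system of finite entropy and $B$ a Bernoulli shift, of finite or infinite entropy. A factor of $T\times B$ generated by $T$ and a finite partition is the direct product of $T$ and a possibly trivial Bernoulli shift.

(F3) *The weak Pinsker theorem* [1]. For every $\delta>0$, a system of positive entropy is the direct product of a Bernoulli shift and a system $T'$ with $h(T')<\delta$. We can arrange $h(T')>0$ by moving part of the Bernoulli shift into $T'$.

(F4) *Pinsker factors* [6, Chapter 18]. The Pinsker factor of a product is the product of the Pinsker factors. For every finite partition $Q$, we have $h(T^\ell,Q)\to H(Q\mid\Pi(T))$ as $\ell\to\infty$.

(F5) *Krieger's theorem* [3, Section 28]. An aperiodic system whose entropy is less than that of a mixing shift of finite type has a generator whose paths lie in that shift.

(F6) *Finitely dependent markers.* Holroyd and Liggett [7] proved that every mixing shift of finite type supports a stationary finitely dependent process. So for every $n$ there is a finitely dependent random subset of $\mathbb Z$ all of whose gaps are $n$ or $n+1$. We call its points *$n$-markers*. They cut $\mathbb Z$ into *blocks*, each beginning at a marker, and their entropy is at most $(\log2)/n$.

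## 2. Blind codes.

In Sections 2–4, $\Pi$ is the Pinsker factor of the given system, and $\pi$ denotes a point of $\Pi$.

A *noise* is a finitely dependent process, possibly real-valued. A *code of radius $r$* is a measurable shift-commuting map $\varphi(\pi,x,y)$, with finite-valued output, whose letter at $0$ depends on the input sequence $x$ and the noise sequence $y$ only through $[-r,r]$. It may depend on $\pi$ in any way. The code, with noise $W$, is *$w$-blind* if for almost every $\pi$ the law of
$$\varphi(\pi,x,W)[0,w)$$
is the same for all inputs $x$. The same then holds on every interval of length $w$. A reader interested only in K-systems may delete $\pi$ throughout.

The first lemma says that every process is close to the output of a blind code.

LEMMA 2.1. *Let $V$ be an ergodic process with Pinsker factor $\Pi$, and let $0$ be one of its letters. Given $w$ and $\eta>0$, there is a $\delta>0$ with the following property. Suppose that $V'$ and $B$ are independent processes which together generate the same system as $V$, that $B$ is finitely dependent, and that $h(V')<\delta$. Then there are a Bernoulli noise $R$, independent of $V$, and a code $\psi$ such that:*

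(i) *$\psi$ is $w$-blind with the noise $(B,R)$;*

(ii) $\Pr\{\psi(\pi,V',B,R)_0\ne V_0\}<\eta$;

(iii) *every output consists of words that occur in $V$, separated by at least $w$ zeros.*

PROOF. 1. Choose $n>w$ and $\gamma>0$ with $(w+1)/n+3\sqrt\gamma<\eta$, and put $Q=V[0,n-w)$. Let $T$ denote the shift. By (F4) there is an $\ell$ with $h(T^\ell,Q)>H(Q\mid\Pi)-\gamma$. Set $\delta=\gamma/\ell$.

By (F4), $\Pi$ is contained in the factor generated by $V'$. Conditioning on the whole process $V'$, we have
$$H(Q\mid V')\ge h(T^\ell,Q)-\ell\,h(V')>H(Q\mid\Pi)-2\gamma.$$
Let $\mu_\pi$ be the conditional law of $Q$ given $\Pi$. Writing $\|\cdot\|$ for total variation distance, Pinsker's inequality gives
$$E\,\|\operatorname{Law}(Q\mid V')-\mu_\pi\|\le\sqrt\gamma .$$

2. Choose a function $f$ of finitely many coordinates with $\Pr\{f(V',B)\ne Q\}\le\sqrt\gamma$. For each sequence $v$, let $\nu_v$ be the law of $f(v,B)$. Since $B$ is independent of $V'$, the conditional law of $f(V',B)$ given $V'$ is $\nu_{V'}$. Hence $E\|\nu_{V'}-\mu_\pi\|\le2\sqrt\gamma$.

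Let $(\omega_t)$ be new independent uniform variables. A maximal coupling of $\nu_v$ with $\mu_\pi$ gives a measurable function $g(\pi,v,B,\omega_0)$ which, for *every* $v$, has law $\mu_\pi$ and differs from $f(v,B)$ with probability $\|\nu_v-\mu_\pi\|$. It uses the same coordinates of $v$ and $B$ as $f$ does, and we may take its values in the support of $Q$. Thus
$$\Pr\{g(\pi,V',B,\omega_0)\ne Q\}\le3\sqrt\gamma.$$

3. Let $R$ consist of $(\omega_t)$ and an independent set of $n$-markers. At each marker $t$, the code evaluates $g$ on its arguments shifted by $t$, and writes the result on $[t,t+n-w)$. It writes $0$ elsewhere. This gives (iii). The remaining sites have density at most $(w+1)/n$, which gives (ii).

Given the markers, an interval of length $w$ meets at most one of the written words. The law of that word does not depend on $v$, and (i) follows. □

This code loses information. We need a second one that loses none. A binary sequence is *$k$-sparse* if its ones are at least $k$ apart. There are at most $(k+1)^{\lceil n/k\rceil}$ such words of length $n$, so they can be named with
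$$\sigma(k)\,n+O_k(1)\ \text{ bits},\qquad \sigma(k)=\frac{\log_2(k+1)}k. \tag{1}$$
The $k$-sparse sequences form a mixing shift of finite type, of entropy at least $(\log2)/k$.

LEMMA 2.2. *For each $k\ge2$ there is a $k^*\ge k$ such that, for every $w$, there is a $w$-blind code $\Gamma$ with finite-valued noise and the following properties. Its input consists of four binary sequences. Its output is always a $k$-sparse binary sequence. If the four input sequences are $k^*$-sparse, they can be recovered from the output.*

PROOF. Choose $k^*\ge k$ with $4\sigma(k^*)<1/(8k)$. Given $w$, take $n$ large and put $b=\lfloor n/(8k)\rfloor$. By (1), four $k^*$-sparse words of length $n+1$ can be named by $b$ bits. We may also assume that $n\ge w+(4b+3)k$.

The noise consists of $n$-markers and independent fair bits. In the block beginning at $t$, let $u_1,\dots,u_b$ name the input on that block, padded with a zero if necessary. Use an arbitrary fixed name if the input is not sparse. Let $\zeta_1,\dots,\zeta_b$ be the first $b$ fair bits in the block. Write

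- $1$ at $t$ and at $t+k$;
- $\zeta_i$ at $t+(2i+1)k$, for $1\le i\le b$;
- $\zeta_i+u_i \pmod 2$ at $t+w+(2b+2i+1)k$, for $1\le i\le b$;
- $0$ elsewhere.

The output is $k$-sparse. Two ones are exactly $k$ apart only at the start of a block, so the output determines the markers and then the $u_i$.

An interval of length $w$ cannot contain sites of both the second and the third kind from one block. Given the markers and the input, the sites of these two kinds in the interval therefore carry independent fair bits. So $\Gamma$ is $w$-blind. □

It will matter that $k^*$ does not depend on $w$.

LEMMA 2.3. *If $0<h\le(\log2)/(2k)$, there is a finitely dependent process of entropy $h$ which consists of two $k$-sparse sequences.*

PROOF. Let $n$ be a multiple of $k$ with $(\log2)/n<h$. The first sequence is the indicator of a set of $n$-markers. The second has independent bits of mean $p$ at $t,t+k,\dots,t+n-k$ for each marker $t$, and zeros elsewhere. These sites have density at least $1/(2k)$. The entropy is continuous in $p$, is less than $h$ at $p=0$, and is at least $h$ at $p=1/2$. □

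## 3. Construction of the generator.

We first build a sparse process that carries all the non-Bernoulli part of the system.

PROPOSITION 3.1. *Let $T$ be a system of finite positive entropy, and let $k_0\ge2$. Then $T$ is the product of a Bernoulli shift and a system $T_0$ for which there is a forgetful $k_0$-sparse process $S$ that generates the product of $T_0$ and a Bernoulli shift.*

PROOF. 1. *The parameters.* Put $e(k)=(\log2)/(2k^*)$. By (F3), write $T$ as the product of a Bernoulli shift and a system $T_0$ with $0<h(T_0)<e(k_0)$. By (F5), $T_0$ has a $k_0$-sparse generator $V_0$. In this proof subscripts number the processes, and $V_0(0)$ denotes a letter. Set $\alpha_0=1$ and $\rho_0=0$.

Suppose that $k_{j-1},T_{j-1},V_{j-1},\alpha_{j-1},\rho_{j-1}$ have been defined, with $0<h(T_{j-1})<e(k_{j-1})$. Put
$$w_j=j+k_{j-1}+2\rho_{j-1},\qquad \eta_j=\frac{2^{-j}\alpha_{j-1}}{2\rho_{j-1}+1}.$$
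Make the following choices, in order.

(A) Let $\Gamma_j$ be given by Lemma 2.2 for $k_{j-1}$ and $w_j$. Call its noise $R'_j$ and its radius $s_j$. Choose
$$k_j\ge\max\bigl\{k_{j-1}^*,\ 2^j(1+2s_1+\dots+2s_j)\bigr\}.$$

(B) Let $\delta_j$ be given by Lemma 2.1 for $V_{j-1},w_j,\eta_j$. Split $T_{j-1}$ into a Bernoulli shift and a factor $T_j$ with
$$0<h(T_j)<\min\{\delta_j,\ e(k_j),\ h(T_{j-1})\}.$$
Let $V_j$ be a $k_j$-sparse generator of $T_j$. By Lemma 2.3 and (F1), the Bernoulli shift has a finitely dependent generator $B_j$ consisting of two $k_{j-1}^*$-sparse sequences.

(C) Let $\psi_j$ and $R_j$ be given by Lemma 2.1 for the pair $V_j,B_j$. Let $\rho_j$ be $\rho_{j-1}$ plus the larger of the radii of $\psi_j$ and $\Gamma_j$.

(D) The processes $B_1,\dots,B_j,V_j$ generate $T_0$. So $V_0(0)$ agrees, outside a set of probability $1/(2j)$, with a function of finitely many of their coordinates. Choose $0<\alpha_j\le\alpha_{j-1}$ so small that this function errs with probability at most $1/j$ when $V_j$ is replaced by any jointly stationary process that differs from it with probability at most $\alpha_j$ at each site.

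We take all the $R_j$ and $R'_j$ independent of one another and of $T_0$. By (F4), every $T_j$ has Pinsker factor $\Pi$.

2. *The approximations.* For $i\ge j$ define $Z_j^i$ by downward recursion:
$$Z_i^i=V_i,\qquad Z_{j-1}^i=\psi_j(\pi,Z_j^i,B_j,R_j).$$
At a given site, $Z_{i-1}^i$ differs from $Z_{i-1}^{i-1}$ with probability less than $\eta_i$. The codes applied afterwards have total radius at most $\rho_{i-1}$. Hence for $i>j$,
$$\Pr\{Z_j^i(0)\ne Z_j^{i-1}(0)\}\le(2\rho_{i-1}+1)\eta_i\le2^{-i}\alpha_j .$$
By the Borel–Cantelli lemma, $Z_j^i$ converges almost surely at each site to a process $Z_j$, and
$$Z_{j-1}=\psi_j(\pi,Z_j,B_j,R_j),\qquad \Pr\{Z_j(0)\ne V_j(0)\}\le\alpha_j. \tag{2}$$
Since $w_{j+1}\ge k_j$, Lemma 2.1(iii) shows that $Z_j$ is $k_j$-sparse.

3. *Storing them.* In the same way, put
$$S_i^i=0,\qquad S_{j-1}^i=\Gamma_j\bigl((Z_j,B_j,S_j^i),R'_j\bigr).$$
The process $S_i^{i+1}$ is $k_i$-sparse, so at a given site it differs from $S_i^i$ with probability at most $1/k_i$. By (A),
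$$\Pr\{S_j^{i+1}(0)\ne S_j^i(0)\}\le2^{-i}\qquad(i>j).$$
The limits $S_j$ therefore exist, are $k_j$-sparse, and satisfy
$$S_{j-1}=\Gamma_j\bigl((Z_j,B_j,S_j),R_j'\bigr). \tag{3}$$
Put $S=S_0$.

4. *What $S$ generates.* The four input sequences in (3) are $k_{j-1}^*$-sparse. So $S_{j-1}$ determines $Z_j$, $B_j$ and $S_j$, and by induction $S$ determines all the $Z_j$ and $B_j$. By (2) and (D), it determines $V_0(0)$ up to an error of probability $1/j$, for every $j$. Thus the factor generated by $S$ contains $T_0$.

On the other hand, $S$ is defined on the product of $T_0$ with the Bernoulli shift generated by all the $R_j$ and $R_j'$. By (F2), $S$ generates the product of $T_0$ and a Bernoulli shift. In particular its Pinsker factor is $\Pi$.

5. *$S$ is forgetful.* Write $G_j=(Z_j,S_j)$ and $W_j=(B_j,R_j,R_j')$. The pair $(\pi,G_j)$ is measurable with respect to $T_j$ and the noises $R_i,R_i'$ with $i>j$. Hence $W_1,\dots,W_j$ and $(\pi,G_j)$ are independent.

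Equations (2) and (3) express $G_{j-1}$ as a code of $G_j$ with noise $W_j$. This code is $w_j$-blind. Indeed, fix $\pi$, an input, and an interval of length $w_j$. Given $(B_j,R_j)$, the second component has a fixed law on the interval, because $\Gamma_j$ is blind. The law of the first component does not depend on the input, because $\psi_j$ is blind.

Now $S[0,j)$ is a function of $\pi$, of $W_1,\dots,W_{j-1}$, and of $G_{j-1}$ on an interval of length $j+2\rho_{j-1}\le w_j$. Therefore
$$\operatorname{Law}\bigl(S[0,j)\mid\pi,G_j\bigr)\ \text{ depends only on }\pi. \tag{4}$$

Let $d$ be a range of dependence for $W=(W_1,\dots,W_j)$, and put $L=2\rho_j+d$. The process $S$ is a code of radius $\rho_j$ applied to $G_j$ with noise $W$. The word $S[0,j)$ and the letters outside $[-L,j+L)$ use $W$ on two sets at distance greater than $d$. They are thus conditionally independent given $(\pi,G_j)$. By (4), they are conditionally independent given $\pi$. □

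It remains to restore the missing entropy and to fit everything into $a$ letters. We do this in a way that prepares for Theorem 1.

PROOF OF THEOREM 2. Write $h=h(T)$, and let the letters be $0,1,\dots,a-1$. Let $r\ge2$ be any integer with $\frac r{r+2}\log a>h$. Choose $\theta>0$ such that
$$3\theta<h<(1-2\theta)\frac r{r+2}\log a,$$
and then $k_0$ with $\sigma(k_0)<\theta/(r+2)$. Take $T_0$ and $S$ from Proposition 3.1. Then $h(S)<\theta$.

Let $n$ be a large multiple of $r+2$, and put $b=\lfloor\theta n/(r+2)\rfloor$. By (1), $b$ bits suffice to name a $k_0$-sparse word of length $n+1$. Take $n$-markers independent of $S$, and divide the first $n$ sites of each block into cells of length $r+2$. Define $X$ on the block as follows.

- The first cell is all zeros. Every other cell begins and ends with $1$. The extra site, if there is one, is $1$.
- The next $b$ cells are *message cells*. The $r$ inner sites of the $i$th one carry bits that are uniformly random, subject to their sum modulo $2$ being the $i$th bit of the name of $S$ on this block.
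- The inner sites of the remaining cells carry independent letters with a common law $p$.

Let $J$ be the process that records the markers, the first $r-1$ inner bits of each message cell, and the letters of law $p$. It is finitely dependent and independent of $S$, and $X$ is a code of $S$ with noise $J$. Since $S$ is forgetful, so is $X$.

A run of $r+2$ zeros occurs only in a first cell. So $X$ determines the markers, and then both $J$ and $S$. Thus $X$ generates the product of $T_0$ and a Bernoulli shift, with total entropy $h(S)+h(J)$.

If $p$ is a point mass, this entropy is less than $\theta+(\log2)/n+\theta<h$. If $p$ is uniform and $n$ is large, it is at least $(1-2\theta)\frac r{r+2}\log a>h$. By continuity we can choose $p$ to make it equal to $h$. Then $T$ and the system generated by $X$ are both products of $T_0$ with Bernoulli shifts of the same entropy. By (F1) they are isomorphic. □

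## 4. The sampled process.

PROOF OF THEOREM 1(a). Put $Y=X^\Sigma$, and let $\Pi_Y$ be its Pinsker factor. By (F4) the pair $(X,\Sigma)$ has Pinsker factor $\Pi$, so $\Pi_Y\subset\Pi$.

Apply the limit formula of (F4) to $Q=Y[0,w)$, once in the system generated by $(X,\Sigma)$ and once in that generated by $Y$. This gives $H(Q\mid\Pi)=H(Q\mid\Pi_Y)$. The conditional law of $Q$ given $\Pi$ is therefore $\Pi_Y$-measurable.

For a word $u$ of length $w$ that does not contain $*$,
$$\Pr\{Y[0,w)=u\mid\Pi\}=\Pr\{\Sigma[0,w)=1^w\}\ \Pr\{X[0,w)=u\mid\Pi\}.$$
The first factor on the right is positive. Hence $E(f\mid\Pi)$ is $\Pi_Y$-measurable for every cylinder function $f$ of $X$, and so for every square integrable function of $X$. Taking $f$ to be $\Pi$-measurable gives $\Pi\subset\Pi_Y$. □

PROOF OF THEOREM 1(b). 1. Take $X,S,J,n$ as in the proof of Theorem 2, with $r>1/\varepsilon$. Let $L(\cdot)$ be the gap function of the forgetful process $S$. For $w\ge1$ define the word
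$$c_w=(0\,1^{r-1})^{g(w)}\,1^w,$$
where $g(w)\ge2n+L(w+2n)$ and $g(1)=g(2)$. Choose probabilities $q_w>0$ with $\sum q_w|c_w|<\infty$.

Let $C$ be the stationary renewal process obtained by concatenating these words independently with probabilities $q_w$. Its state records the current word and the position within it. Since $|c_2|=|c_1|+1$, it is an irreducible aperiodic Markov chain, and so it is Bernoulli. Take $C$ independent of $X$, and let $\Sigma$ be its sequence of zeros and ones. Then $\Sigma$ is a faithful B-process and $\Pr\{\Sigma_0=0\}<1/r<\varepsilon$.

2. Call the last $w$ sites of an occurrence of $c_w$ an *open interval*. Let $I_i$ be the open intervals in order, and let $I_i^+$ be $I_i$ enlarged by $n$ sites on each side. Every block that meets $I_i$ lies in $I_i^+$.

Let $S^\circ$ equal $S$ on $\bigcup I_i^+$ and $0$ elsewhere. Let $X^\circ$ be built from $(S^\circ,J)$ as $X$ was from $(S,J)$. We claim that $(\pi,X^\Sigma)$ and $(\pi,(X^\circ)^\Sigma)$ have the same law.

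Condition on $S$, $C$, the markers and the letters of law $p$. In a block that meets an open interval, $S$ and $S^\circ$ agree. In any other block, every $r$ consecutive sites include an erased one, so each message cell loses at least one inner bit. Its surviving inner bits are independent and fair, whatever their total sum was meant to be. Different cells are conditionally independent, and the claim follows.

3. Between $I_{i-1}^+$ and $I_i^+$ there are at least $L(|I_i^+|)$ sites. So, given $\pi$ and $C$, the word $S[I_i^+]$ is independent of all the earlier words $S[I_{i'}^+]$. These words are therefore conditionally independent, and the conditional law of each is a function of $\pi$ and the interval.

We can generate each of them from an independent uniform variable placed at the left end of its interval. This realizes the law of $(\pi,C,S^\circ)$ as a factor of
$$\Pi\times C\times(\text{an i.i.d. process}).$$
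By step 2, $(\pi,X^\Sigma)$ is realized as a factor of the product of this system with $J$, that is, of $\Pi$ with a Bernoulli shift.

By (F2), $\Pi$ and $X^\Sigma$ together generate the product of $\Pi$ and a Bernoulli shift. By part (a), $X^\Sigma$ alone generates the same system. □

## 5. Can memoryless noise conceal a process?

Theorems 3 and 4 come from one construction, with different parameters.

**5.1. *The construction.*** Let $U$ be a process. For each of its letters $s$, let $P_s$ be a law on words of length $n\ge2$ in some other alphabet. The *expansion* of $U$ is defined as follows. Take $n$-markers independent of $U$, and number the blocks so that block $0$ contains the origin. Fill the first $n$ sites of block $i$ with a word of law $P_{U_i}$, and fill the extra site, if any, with a uniform letter. All these choices are independent. The result is stationary, and we call $U_i$ the *label* of block $i$.

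LEMMA 5.1. *If $U$ is finitely dependent, so is its expansion. If $w$ consecutive letters of $U$ are independent of its sufficiently remote past, then the same is true of $2w-1$ consecutive letters of its expansion.*

PROOF. Consider the expansion on $(-\infty,-g]$ and on $I$. Here $I=[0,\infty)$ for the first assertion, and $I=[0,2w-1)$, which meets at most $w$ blocks, for the second. For large $g$ the two restrictions are conditionally independent given the markers.

Since $U$ is stationary, the conditional law of each restriction depends only on the markers within distance $n+1$ of it. For large $g$ these two sets of markers are independent. □

Fix $\gamma\le1/100$ with $1/\gamma$ an integer, and put $\gamma_j=2^{-j}\gamma$ for $j\ge1$. The construction has integer parameters $d_j,n_j,m_j$, and uses finite fields $F_j$ of sizes $q_j$, where $q_{j+1}=q_j^{d_j}$. Identify $F_{j+1}$ with $F_j^{d_j}$ as a set, and fix $n_j$ distinct points of $F_j$.

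For $s\in F_{j+1}$, define $P_s$ as follows. Choose $u,v\in F_j$ independently and uniformly. Evaluate
$$u+vx+s_1x^2+\dots+s_{d_j}x^{d_j+1}$$
at the $n_j$ points, and write each value $m_j$ times in a row. The word thus consists of $n_j$ *runs*. Whatever $s$ is, the values of any two runs are independent and uniform.

Expansion is weakly continuous on stationary laws. By compactness there are processes $U^1,U^2,\dots$ such that $U^j$ is the expansion of $U^{j+1}$ by these laws. Each letter of $U^j$ is uniform. Our process $X$ will be either a further expansion of $U^1$, or $U^1$ itself.

The time axis of $X$ is then divided into nested *$j$-blocks*, labeled by the letters of $U^j$. When $X=U^1$, the $1$-blocks are single sites. We call this stationary structure the *hierarchy*. The positions of the $j$-blocks are independent of $U^j$.

Let $N_1$ be the maximal length of a $1$-block, and put $N_{j+1}=(n_jm_j+1)N_j$. We require
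$$d_j\ge2/\gamma_j,\qquad d_j+2\le\gamma_jn_j,\qquad 2n_j^2N_j/\gamma_j\le q_j^{\gamma_j}. \tag{5}$$
In particular $n_j\le q_j$ and $\sum1/n_j\le\gamma$. Every $j$-block has length between $N_j/2$ and $N_j$.

The process $X$ is K. To see this, take two consecutive letters of $U^j$. Condition on the markers, on $U^{j+1}$, and on the random choices made in the blocks that do not contain these letters. The pair is then uniform on $F_j^2$ or on its diagonal, according to the nearby markers only. The argument of Lemma 5.1 shows that the pair is independent of the remote past of $U^j$. Applying that lemma repeatedly, and letting $j\to\infty$, we find that every finite block of $X$ is independent of the sufficiently remote past.

**5.2. *Distance from the B-processes.*** Fix a level $i$ and a finite set $\mathcal Z$. A *cost* is a $[0,1]$-valued function of a letter of $\mathcal Z$, a letter of $X$, and a label of level $i$. Given $z\in\mathcal Z^{\mathbb Z}$, each site $t$ incurs the cost of $z_t$, $X_t$ and the label of the $i$-block containing $t$.

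For $j\ge i$, a *possible $j$-block* is an interval together with any subdivisions, labels and letters that the construction allows. Let $\Lambda_j(z,t,D)$ be the set of labels of possible $j$-blocks that start at $t$ and have average cost less than $D$.

LEMMA 5.2. *Let $D\le1$ and $\theta\le1/2$. If $|\Lambda_j(z,t,D)|\le q_j^\theta$ for all $z,t$, then*
$$|\Lambda_{j+1}(z,t,D-6\gamma_j)|\le q_{j+1}^{\theta+2\gamma_j}\qquad\text{for all }z,t.$$

PROOF. Write $d,n,m,q$ for $d_j,n_j,m_j,q_j$. Call a $j$-block *cheap* if its average cost is less than $D$.

In a $(j+1)$-block of average cost less than $D-6\gamma_j$, the cheap blocks fill more than a fraction $6\gamma_j$ of the length. There are thus more than $3\gamma_jnm$ of them, and at least $2\gamma_jnm$ belong to the runs. It follows that at least $\gamma_jn\ge d+2$ runs contain at least $\gamma_jm$ cheap blocks each.

The value of such a run lies in $\Lambda_j(z,t',D)$ for at least $\gamma_jm$ different $t'\in[t,t+N_{j+1})$. The number of elements of $F_j$ with this property is at most
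$$\frac{N_{j+1}q^\theta}{\gamma_jm}\le\frac{2nN_jq^\theta}{\gamma_j}.$$
The polynomial, and with it the label, is determined by $d+2$ points and its values there. By (5), the number of labels is at most
$$\bigl(2n^2N_jq^\theta/\gamma_j\bigr)^{d+2}\le q^{(\theta+\gamma_j)(d+2)}\le q_{j+1}^{\theta+2\gamma_j}.\qquad\square$$

PROPOSITION 5.3. *Suppose that $D\le1$ and $|\Lambda_i(z,t,D)|\le q_i^{1/4}$ for all $z,t$. If $Z$ is a $\mathcal Z$-valued B-process, jointly stationary with the hierarchy, then its expected cost per site is at least $D-6\gamma$.*

PROOF. 1. We may assume that $D>6\gamma$. By Lemma 5.2,
$$|\Lambda_j(z,t,D-6\gamma)|\le q_j^{1/2}\qquad(j\ge i). \tag{6}$$
The process $Z$ is a factor of an i.i.d. process, which we may adjoin to the joining. Changing the expected cost by an arbitrarily small amount, we may assume that $Z$ is a finite-window function of that i.i.d. process.

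2. Fix $j\ge i$ and a large $M$. Let $\mathsf W$ record the positions and labels of the $j$-blocks contained in $[0,M)$. It takes at most $\exp(\beta_jM+O_j(1))$ values, where
$$\beta_j=2\log(N_jq_j)/N_j .$$
Since $\log q_{j+1}/N_{j+1}\le\gamma_j\log q_j/N_j$ and $N_j\to\infty$, we have $\beta_j\to0$.

For a value $\mathsf w$ of $\mathsf W$, let $\Phi_{\mathsf w}(z)$ be $1/M$ times the least total cost of possible blocks with these positions and labels. The expected cost of $Z$ per site is at least $E\,\Phi_{\mathsf W}(Z)$.

3. Changing one letter of $z$ changes $\Phi_{\mathsf w}(z)$ by at most $1/M$. By the bounded differences inequality [9], there is a $c>0$, depending only on the window of $Z$, such that
$$\Pr\{\Phi_{\mathsf w}(Z)\le E\,\Phi_{\mathsf w}(Z)-\zeta\}\le e^{-c\zeta^2M}$$
for all $\mathsf w$ and $\zeta>0$. Take $j$ so large that $\beta_j<c\zeta^2$, and sum over $\mathsf w$. If $Z'$ is a copy of $Z$ independent of the hierarchy, then as $M\to\infty$,
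$$E\,\Phi_{\mathsf W}(Z)\ge E\,\Phi_{\mathsf W}(Z')-\zeta-o(1).$$
Given $Z'$ and the positions, each label is uniform. Hence (6) gives
$$E\,\Phi_{\mathsf W}(Z')\ge(D-6\gamma)(1-q_j^{-1/2})(1-2N_j/M).$$
Let $M\to\infty$, then $j\to\infty$, then $\zeta\to0$. □

**5.3. *Proof of Theorem 3.*** 1. Choose $\gamma\le\delta/12$, and put
$$m_j=1,\qquad d_j=\gamma_j^{-2},\qquad n_j=2\gamma_j^{-3}.$$
Put $\tau_1=\min\{\delta,n_1^{-2}\}$ and $\tau_j=n_j^{-2}$ for $j\ge2$. Let $H_2$ be the binary entropy function, in bits. Choose $D\in(0,\varepsilon)$ with $D>\varepsilon-\delta/2$, and positive numbers $R,\kappa,\zeta$ with
$$1-H_2(\varepsilon)+\zeta<R<R+\kappa<1-H_2(D).$$

For a large $\ell$, let $q_1=2^{\lfloor\kappa\ell\rfloor}$. Give each $s\in F_1$ a list of $K=\lceil2^{R\ell}\rceil$ binary words of length $\ell$, all chosen independently and uniformly. Let $P_s$ be the law of a uniformly chosen entry of this list, and $\nu_s$ its law after the flips. With probability tending to $1$ as $\ell\to\infty$:

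(i) every Hamming ball of radius $D(\ell+1)$ contains fewer than $\ell$ entries in all;

(ii) $\nu_s(y)\ge(1-\tau_1)2^{-\ell}$ for all $s$ and $y$.

Indeed, the probability that (i) fails is at most
$$2^\ell\bigl(q_1K\,2^{-\ell(1-H_2(D))+o(\ell)}\bigr)^\ell\to0 .$$
For (ii), $\nu_s(y)$ is the average of $K$ independent terms, namely the probabilities that the entries are flipped to $y$. Replace by $0$ any term that exceeds $2^{-\ell(H_2(\varepsilon)-\zeta)}$. By the law of large numbers, the truncated terms have mean $(1-o(1))2^{-\ell}$. Chernoff's bound shows that (ii) fails for a given pair $s,y$ with probability at most
$$\exp\bigl(-c\,2^{\ell(R-1+H_2(\varepsilon)-\zeta)}\bigr),$$
with $c>0$ independent of $\ell$. There are only exponentially many pairs.

Fix lists satisfying (i) and (ii), and let $X$ be the expansion of $U^1$ by these $P_s$. Then $N_1=\ell+1$.

2. The first two conditions in (5) hold. For the third, note that
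$$\log(2n_j^2N_j/\gamma_j)\le\log(\ell+1)+O_\gamma(j^2),\qquad \gamma_j\log q_j\ge\gamma\,2^{j-2}\log q_1 .$$
So it holds for all $j$ once $\ell$ is large.

Use the cost $\mathbf 1\{z_t\ne X_t\}$, with $i=1$. By (i), $|\Lambda_1(z,t,D)|\le\ell\le q_1^{1/4}$. Any stationary joining with $X$ extends to the hierarchy. Proposition 5.3 therefore gives
$$\bar d(X,\mathscr B)\ge D-6\gamma\ge\varepsilon-\delta.$$

3. Condition on all the markers. We claim that the law of $Y$ on a $j$-block with label $s$ has the form
$$(1-\tau_j)\,\nu+\tau_j\,\nu'_s, \tag{7}$$
where $\nu$ and $\nu'_s$ are probability laws and $\nu$ does not depend on $s$. For $j=1$ this is (ii), with $\nu$ uniform.

Assume (7) at level $j$. In a $(j+1)$-block, toss an independent coin for each of the $n_j$ runs to decide which term of (7) it uses. Suppose that at most two runs use the second term. Their labels are independent and uniform whatever $s$ is, and the extra sub-block, if any, has an independent uniform label. So on this event the law of the output does not depend on $s$. The complementary event has probability at most
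$$(n_j\tau_j)^3\le n_j^{-3}\le(8n_j)^{-2}=\tau_{j+1}.$$
This proves (7).

4. Let $Y^j$ be the noisy process obtained when $U^j$ is replaced by an i.i.d. process. By Lemma 5.1 it is finitely dependent. Couple $Y$ and $Y^j$ using the same markers and, in each $j$-block, the same sample of $\nu$ with probability $1-\tau_j$. This gives $\bar d(Y,Y^j)\le\tau_j\to0$, so $Y\in\mathscr B$ by (F1).

The case $j=1$ of (7) couples $Y$ with fair coin tossing, with error at most $\tau_1\le\delta$. □

**5.4. *Proof of Theorem 4.*** 1. Take $X=U^1$, so that $N_1=1$, and set
$$\gamma=1/100,\qquad d_j=N_j^2/\gamma_j^2,\qquad n_j=2d_j/\gamma_j,\qquad m_j=2^{N_j^2}.$$
The first two conditions in (5) hold. For the third, there is an absolute constant $c_0$ such that
$$\log\frac{2n_{j+1}^2N_{j+1}}{\gamma_{j+1}}\le c_0\Bigl(N_j^2+\log\frac1{\gamma_j}\Bigr),\qquad \gamma_{j+1}\log q_{j+1}\ge\frac{N_j^2}{2\gamma_j}\log q_1 .$$
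So (5) holds for every $j$ if $q_1$ is a large power of $2$.

For the cost $\mathbf 1\{z_t\ne X_t\}$ we have $\Lambda_1(z,t,1)=\{z_t\}$. Lemma 5.2 then gives
$$|\Lambda_j(z,t,1/2)|\le q_j^{2\gamma}\qquad\text{for all }j,z,t. \tag{8}$$

2. Let $X'$ be any finite generator of the K-system generated by $X$. Let $\Sigma$ be i.i.d. with mean $p>0$, and suppose that $Y=(X')^\Sigma$ is a B-process. Choose a sliding block code of some radius $r$ which turns $X'$ into a process $\hat X$ with $\Pr\{\hat X_0\ne X_0\}<1/32$.

Fix a large $j$. Let $t^*$ be the least $t\ge0$ for which every site of $[t-r,t+2N_j+r)$ is sampled. It is independent of the hierarchy, and
$$E\,t^*\le(2N_j+2r)\,p^{-(2N_j+2r)}.$$
The word $\hat X[t^*,t^*+2N_j)$ can be read from $Y$. Hence so can the set
$$Z_0=\bigcup_{t^*\le t<t^*+N_j}\Lambda_j(\hat X,t,1/2).$$
Shifting this definition gives a finite-valued factor $Z$ of $Y$, which is a B-process. By (8) and (5), its letters are subsets of $F_j$ of size at most $N_jq_j^{2\gamma}\le q_j^{3\gamma}$.

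3. Let $\lambda_t$ be the label of the $j$-block containing $t$. Some $j$-block starts in $[t^*,t^*+N_j)$. By Markov's inequality, with probability at least $3/4$ the processes $\hat X$ and $X$ disagree at fewer than $N_j/4$ sites of $[t^*,t^*+2N_j)$. In that case the label of this block belongs to $Z_0$.

Labels are constant along runs, so $\Pr\{\lambda_t\ne\lambda_{t+1}\}\le2/m_j$. The probability that $\lambda$ changes between $0$ and $t^*+N_j$ is therefore at most $2(Et^*+N_j)/m_j$, which tends to $0$ as $j\to\infty$. For large $j$ we conclude that
$$\Pr\{\lambda_0\in Z_0\}\ge1/2. \tag{9}$$

4. Now use the cost $\mathbf 1\{\lambda_t\notin z_t\}$, with $i=j$ and with $\mathcal Z$ the family of subsets of $F_j$ of size at most $q_j^{3\gamma}$. A $j$-block of average cost less than $1$ has its label in one of at most $N_j$ such sets. So for this cost,
$$|\Lambda_j(z,t,1)|\le q_j^{4\gamma}\le q_j^{1/4}.$$
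Proposition 5.3 gives $\Pr\{\lambda_0\notin Z_0\}\ge0.94$, contradicting (9). □

## 6. Concluding remarks.

1. Every K-process is a $\bar d$-limit of forgetful K-processes. To see this, start the proof of Proposition 3.1 with $V_0$ equal to the given process and with $\alpha_0$ small. Take the $B_j$ i.i.d., and omit the codes $\Gamma_j$ and all sparseness requirements. By (2) and step 5, $Z_0$ is forgetful and lies within $\alpha_0$ of $V_0$.

2. For a K-system that is not Bernoulli, the gap in Theorem 2 must grow at least linearly. Suppose that a forgetful K-process has $\liminf L(w)/w=0$. Using independent $(w+L(w))$-markers, keep the first $w$ letters of each block and overwrite the others with a fixed letter. The result is finitely dependent and lies within $(L(w)+1)/w$ of the original process, which is therefore Bernoulli. Our construction gives no upper bound on $L$.

3. We have not characterized the K-systems that memoryless noise can conceal. The two examples in Section 5 suggest where the dividing line lies. In the first, the features of a long block are spread over many nearly independent pieces. In the second, they persist until the observer happens to see a whole block. We do not know on which side the $T,T^{-1}$ process falls.

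## REFERENCES

[1] AUSTIN, T. (2018). Measure concentration and the weak Pinsker property. *Publ. Math. Inst. Hautes Études Sci.* **128** 1–119.

[2] BENZONI, S. (2025). Introduction to weak Pinsker filtrations. arXiv:2504.00681.

[3] DENKER, M., GRILLENBERGER, C. and SIGMUND, K. (1976). *Ergodic Theory on Compact Spaces. Lecture Notes in Math.* **527**. Springer, Berlin.

[4] FURSTENBERG, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* **1** 1–49.

[5] FURSTENBERG, H., PERES, Y. and WEISS, B. (1995). Perfect filtering and double disjointness. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 453–465.

[6] GLASNER, E. (2003). *Ergodic Theory via Joinings.* Amer. Math. Soc., Providence, R.I.

[7] HOLROYD, A. E. and LIGGETT, T. M. (2016). Finitely dependent coloring. *Forum Math. Pi* **4** e9.

[8] MARTON, K. and SHIELDS, P. C. (1994). The positive-divergence and blowing-up properties. *Israel J. Math.* **86** 331–348.

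[9] McDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

[10] ORNSTEIN, D. S. (1973). An example of a Kolmogorov automorphism that is not a Bernoulli shift. *Adv. in Math.* **10** 49–62.

[11] ORNSTEIN, D. S. (1973). A K automorphism with no square root and Pinsker's conjecture. *Adv. in Math.* **10** 89–102.

[12] ORNSTEIN, D. S. (1974). *Ergodic Theory, Randomness and Dynamical Systems.* Yale Univ. Press, New Haven, Conn.

[13] ORNSTEIN, D. S. and SHIELDS, P. C. (1973). Mixing Markov shifts of kernel type are Bernoulli. *Adv. in Math.* **10** 143–146.

[14] ORNSTEIN, D. S. and WEISS, B. (1975). Every transformation is bilaterally deterministic. *Israel J. Math.* **21** 154–158.

[15] ORNSTEIN, D. S. and WEISS, B. (1990). How sampling reveals a process. *Ann. Probab.* **18** 905–930.

[16] SHAMIR, A. (1979). How to share a secret. *Comm. ACM* **22** 612–613.

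[17] THOUVENOT, J.-P. (1975). Quelques propriétés des systèmes dynamiques qui se décomposent en un produit de deux systèmes dont l'un est un schéma de Bernoulli. *Israel J. Math.* **21** 177–207.

[18] WYNER, A. D. (1975). The wire-tap channel. *Bell System Tech. J.* **54** 1355–1387.
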